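# No Ranking of Tree-type Learners: Polynomial Risk Gaps for $L_2$Boosting with Trees, $\pm1$-Trees and Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare $L_2$Boosting with regression trees, $\pm1$-trees and rectangle indicators, each fitted by exact least squares, under Gaussian noise. Take $p\ge2$ predictors, $p+1$ terminal nodes and a minimal node size of at most $n^\beta$, $\beta<1$. For every ordered pair of learners we construct distributions, depending on $n$, on which the first has squared error $O_P(\log n/n)$ and the second is worse by a power of $n$. This remains so if an oracle chooses the stopping time and shrinkage of the second. For two predictors, and a losing learner other than $\pm1$-trees, one fixed distribution suffices at all noise levels. Without a node size restriction, the error is then $O_P(\log^2n/n)$ against at least $n^{-\alpha}$, for any prescribed $\alpha>1/2$. With such a restriction, a polynomial gap persists along a subsequence.

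**Key Words:** base learner, boosting, early stopping, lower bound, matching pursuit, nonparametric regression, shrinkage

**Heading:** Risk Gaps in Boosting

## 1 Introduction

$L_2$Boosting (Friedman, 2001), known in signal processing as matching pursuit (Mallat and Zhang, 1993), builds a regression estimate by fitting a simple learner to successive residuals. Bühlmann (2002) established its consistency for regression trees, and noted that the same holds for $\pm1$-trees and for indicators of rectangles. Consistency therefore gives no reason to prefer one of the three.

To choose among them, Bühlmann (2002, section 4) used heuristics and experiments. They suggest regression trees when the noise is high, and rectangles when the noise is low or the sample is large, with neither being best throughout. He expected $\pm1$-trees to be generally inferior to regression trees, and advised against them for regression. Later theory gave consistency and upper bounds for general learners (Zhang and Yu, 2005; Bickel et al., 2006), and fast rates under sparse eigenvalue conditions (Luo et al., 2025). Upper bounds cannot show that one learner is worse than another.

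We show that these heuristics cannot be strengthened to a general comparison theorem, even one that allows logarithmic factors. Each of the three learners can beat each of the others by a power of $n$, at any fixed positive noise level. In particular, $\pm1$-trees can be nearly parametric after two iterations where regression trees cannot improve on $n^{-1/2}$, or on about $n^{-5/9}$ under the node size restriction of Bühlmann (2002). The regression function in that example is a sum of just two trees.

The closest lower bounds known to us are of two kinds. The first concerns noiseless approximation. DeVore and Temlyakov (1996) gave a sum of two dictionary elements on which matching pursuit converges only polynomially, and Klusowski and Siegel (2023) determined the worst exponent over general dictionaries. Chen et al. (1998) showed that one wrong first step can take many steps to repair, and Vogt (2018) showed that boosting can miss sparse vectors which the Lasso recovers. The second kind shows that the Lasso and related penalized estimators can have prediction error of order $n^{-1/2}$ for very sparse signals (Dalalyan et al., 2017; Zhang et al., 2017).

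We borrow from these works the misleading first step, and the competition between one poorly represented direction and many easy ones. Their dictionaries are chosen for the purpose. Ours are prescribed, the dimension is fixed, and a second, very similar dictionary must succeed on the same data. Our bounds also differ from those for greedy tree growing (Tan et al., 2024), since every tree here is globally optimal. We know of no earlier separation in rate among the three learners in both directions.

## 2 $L_2$Boosting and the three learners

We observe

$$Y_i=f(X_i)+\varepsilon_i\quad(i=1,\dots,n),\tag{2.1}$$

where the $X_i\in\mathbb R^p$ are i.i.d. with law $P$, and the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of them. We write $\|\cdot\|_2$ for the norm of $L_2(P)$, and $P_n$, $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ for the empirical measure, inner product and norm.

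A *tree* has splits parallel to the axes and at most $d$ terminal nodes. A *cell* is a possible terminal node, that is, an intersection of at most $d-1$ coordinate half-spaces. A cell is *admissible* if it contains at least $N=N_n\ge1$ observations. The learners use the following classes $\mathcal G$.

- **Regression trees:** functions constant on the cells of a tree whose cells are all admissible.
- **Rectangles:** functions $\theta\mathbf 1_R$, with $\theta\in\mathbb R$ and $R$ an admissible cell.
- **$\pm1$-trees:** functions $\theta s$, with $\theta\in\mathbb R$ and $s$ a tree function with values $\pm1$.

As in Bühlmann (2002), the last class has no node size restriction. His main theorem has $d=p+1$ and $n^{-2/3}N_n\to\infty$.

### $L_2$Boosting algorithm

*Step 1 (initialization).* Put $\hat F_0=0$.

*Step 2 (iteration).* For $m=0,1,\dots$, choose a minimizer $\hat g_m$ of $\|Y-\hat F_m-g\|_n$ over $g\in\mathcal G$ and a shrinkage factor $\nu_m\in(0,1]$. Put $\hat F_{m+1}=\hat F_m+\nu_m\hat g_m$.

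Any sequence obtained in this way is a *run*. The *oracle error* of a learner $\mathsf B$ is

$$\mathcal E_n(\mathsf B)=\inf_{\text{runs}}\ \inf_{m\ge0}\ \|\hat F_m-f\|_2^2 .$$

A lower bound on $\mathcal E_n$ applies to every rule for stopping, shrinking and breaking ties, even one that knows $f$. For the winning learner we allow no tuning. We say that $\mathsf A$ *attains* $b_n$ if there are constants $k\le d$ and $C$ such that, with probability tending to one, every run of $\mathsf A$ with $\nu_m\equiv1$ satisfies $\|\hat F_k-f\|_2^2\le Cb_n$.

## 3 Separation results

For a learner $\mathsf B$, put

$$\rho_n(\mathsf B)=\begin{cases}\min\{n^{-1/2},(nN_n)^{-1/3}\}&\text{for regression trees and rectangles},\\ \min\{n^{-2/3},(nN_n)^{-1/2}\}&\text{for }\pm1\text{-trees}.\end{cases}$$

**Theorem 1** *Let $p\ge2$, $d\ge3$, $\sigma>0$ and $N_n=o(n)$. Assume that $d\le2p$ or that $N_n\ge n^{1/2}$. Let $\mathsf A$ and $\mathsf B$ be any two different learners from section 2. There are finitely supported laws $P$ and functions $|f|\le1$, depending on $n$, such that $\mathsf A$ attains $\log n/n$ while*

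$$\mathbb P\big[c\rho_n(\mathsf B)\le\mathcal E_n(\mathsf B)\le C\rho_n(\mathsf B)\big]\to1 .$$

*Here $c,C>0$ depend only on $p$, $d$ and $\sigma$.*

Proofs are in section 6. The theorem includes $d=p+1$ for every $p\ge2$. When regression trees or rectangles lose, the ratio of the errors is at least of order $n^{1/3}/\log n$, whatever the node size. When $\pm1$-trees lose, it is at least a power of $n$ provided that $N_n\le n^\beta$ for some $\beta<1$.

For four of the six ordered pairs, the distribution need not change with $n$.

**Theorem 2** *Let $p=2$ and $d=3$. Let $\mathsf B$ be regression trees or rectangles, and let $\mathsf A$ be either of the other two learners.*

*(i) For every $\alpha>1/2$ there is a fixed pair $(P,f)$, $|f|\le1$, with the following property. For $N_n\equiv1$ and every $\sigma\ge0$, $\mathsf A$ attains $\log^2n/n$ while*

$$\mathbb P[\mathcal E_n(\mathsf B)\ge n^{-\alpha}]\to1.\tag{3.1}$$

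*(ii) For every $\beta\in[1/3,1)$ and $\alpha>(1+\beta)/2$ there are a fixed pair $(P,f)$, $|f|\le1$, and a sequence $n_\ell\to\infty$ with the following property. For all $N_n\le n^\beta$ and every $\sigma\ge0$, $\mathsf A$ attains $\log^2n/n$ while (3.1) holds along $n_\ell$.*

**Remark 1.** The pair $(P,f)$ in Theorem 2 does not depend on $\sigma$. Thus regression trees can beat rectangles polynomially without any noise, and rectangles can beat regression trees polynomially under arbitrarily high noise.

**Remark 2.** If $d>2p$, every rectangle is a cell. For $N_n\ge n^{1/2}$, Theorem 1 therefore also covers matching pursuit over all admissible rectangles.

## 4 The examples

### 4.1 Two designs

In both designs the support is divided into zones $Z_0,Z_1,\dots,Z_q$, with $3\le q\le d$ and $P(Z_1)=P(Z_2)=1/4$. Certain points, called *anchors*, have mass at least $1/(4q)$.

**The star** is used for Theorem 1. Let $q=\min\{d,2p\}$, and let $u_1,\dots,u_q$ be distinct signed coordinate unit vectors. Put

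$$Z_0=\{0\},\qquad Z_3=\{u_3,2u_3,\dots,(M+2)u_3\},\qquad Z_i=\{u_i\}\quad(i\ne0,3).$$

The origin has mass $w\le1/(4q)$, and $u_1,u_2$ have mass $1/4$ each. The $M$ inner points of $Z_3$ have mass $1/(4M)$ each. The remaining $q-1$ points share the remaining mass equally. The anchors are $u_1,\dots,u_q$ and $(M+2)u_3$.

**The ladder** is used for Theorem 2 and has $q=3$. For $k\ge1$ let $t_k=1-1/k$. Put $z_k=(t_k,0)$ for odd $k$ and $z_k=(t_k,1)$ for even $k$. The zones are

$$Z_0=\{z_k:k\text{ odd}\},\quad Z_1=\{(2,0)\},\quad Z_2=\{(-1,0)\},$$
$$Z_3=\{(-1,1),(1,1)\}\cup\{z_k:k\text{ even}\}.$$

The point $z_k$ has mass $w_k>0$, with $\sum_kw_k\le1/4$. The four other points are anchors. The two anchors in $Z_3$ share the remaining mass equally.

On the support of either design, each of $Z_1,\dots,Z_q$ is a cell, and so is the complement of $Z_1$. Moreover, $Z_1,\dots,Z_q$ are the cells of a tree when $Z_0$ is joined to $Z_1$, and also when it is joined to $Z_2$. For the star, cut off the other arms one at a time. For the ladder, first separate the two rows. Hence

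$$s_j=1-2\cdot\mathbf 1_{Z_0\cup Z_j}\quad(j=1,2)$$

are $\pm1$-trees. They are orthogonal in $L_2(P)$, because $s_1s_2=-1$ exactly on $Z_1\cup Z_2$.

### 4.2 Regression functions

Let $b=64q$. The same three functions serve in both designs.

| Example | $f$ | winner | loser |
|---|---|---|---|
| 1 | $s_1$ | regression trees, $\pm1$-trees | rectangles |
| 2 | $2s_1+s_2$ | $\pm1$-trees | regression trees |
| 3 | $\sum_{i=1}^qb^{\,q-i}\mathbf 1_{Z_i}$ | rectangles | regression trees |

Each has a *decoy* $h$, which agrees with $f$ on the support outside $Z_0$. In Example 1, $h=h_1+h_2$ with $h_1=1-\mathbf 1_{Z_1}$ and $h_2=-\mathbf 1_{Z_1}$. In Examples 2 and 3, $h$ is the tree which gives $Z_0$ the value $f(Z_1)$, and we put $h_1=h$, $h_2=0$.

The remaining two pairs need only one coordinate.

**Example 4.** The origin has mass $w$, and the points $1,\dots,M$ on the first axis share the remaining mass equally. The function $f$ equals $a$ at the origin and $0$ at the other points. Regression trees and rectangles win, and $\pm1$-trees lose.

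In Examples 1–3, the loser first fits the decoy and is left with an error on $Z_0$. On the star, and likewise in Example 4, it fits much of the noise at $M$ other points before it can correct the origin. On the ladder it corrects the points $z_k$ locally, and never learns the difference between the rows.

## 5 Conclusions

Table 5.1 summarizes the oracle error of the losing learner. In every entry, either of the other two learners can be made the winner, with error $n^{-1}$ up to logarithms.

| loser | Theorem 1, $N_n=1$ | Theorem 1, $N_n=n^{2/3+o(1)}$ | Theorem 2(i) |
|---|---|---|---|
| regression trees | $n^{-1/2}$ | $n^{-5/9+o(1)}$ | $\ge n^{-\alpha}$, $\alpha>1/2$ |
| rectangles | $n^{-1/2}$ | $n^{-5/9+o(1)}$ | $\ge n^{-\alpha}$, $\alpha>1/2$ |
| $\pm1$-trees | $n^{-2/3}$ | $n^{-5/6+o(1)}$ | not covered |

Table 5.1: Oracle errors in the examples.

The choice of tree-type learner can thus change the rate, and tuning the stopping time and shrinkage cannot always compensate for it. The examples are discrete and constructed, and say nothing about which learner is usually better in practice. We do not treat stumps, and we do not claim that the gaps are the largest possible.

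## 6 Proofs

The algorithm is equivariant under rescaling of $Y$. It therefore suffices to use functions $f$ bounded by a constant depending on $d$.

For an observed point $x$, let $\bar Y(x)$ be the mean response at $x$. Put

$$\bar\varepsilon=\bar Y-f,\qquad r_m=\bar Y-\hat F_m,\qquad\lambda_m=\|\hat g_m\|_n,\qquad\Lambda_m=\sum_{j<m}\nu_j\lambda_j .$$

Given the predictors, $n\|\bar\varepsilon\mathbf 1_S\|_n^2$ is $\sigma^2$ times a $\chi^2$ variable, with one degree of freedom for each distinct observed point of $S$.

The function $\hat g_m$ minimizes $\|r_m-g\|_n$, and $\mathcal G$ is closed under multiplication by scalars. Therefore $\langle r_m,\hat g_m\rangle_n=\lambda_m^2$ and

$$|\langle r_m,g\rangle_n|\le\lambda_m\|g\|_n\quad(g\in\mathcal G),\qquad\|r_{m+1}\|_n^2\le\|r_m\|_n^2-\nu_m\lambda_m^2.\tag{6.1}$$

If $\|r_m\|_n\le\Gamma\lambda_m$, this gives $\nu_m\lambda_m\le2\Gamma(\|r_m\|_n-\|r_{m+1}\|_n)$. The residual norms decrease, so for any set $I$ of steps,

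$$\|r_m\|_n\le\min\{\Gamma\lambda_m,u\}\ \text{ for all }m\in I\quad\Longrightarrow\quad\sum_{m\in I}\nu_m\lambda_m\le2\Gamma u.\tag{6.2}$$

This is a form of Łojasiewicz's finite length argument for descent methods (cf. Absil et al., 2005).

In Examples 1–3 we work on the event that every anchor has empirical mass at least $1/(8q)\ge N/n$. Its probability tends to one. Every cell containing an anchor is then admissible, and with $K=(8q)^{1/2}$,

$$|v(x)|\le K\|v\|_n\quad\text{for every function }v\text{ and every anchor }x.\tag{6.3}$$

### 6.1 The winning learner

**Lemma 1** *In Examples 1–3, each winner attains $\log^2n/n$. It attains $\log n/n$ if, with probability tending to one, $P_n\{x\}\ge P\{x\}/2$ for all $x$. The same holds in Example 4 if $|a|\le1$ and, with probability tending to one, the origin and its complement each contain at least $N$ observations.*

Proof: Let $\xi=(\log n/n)^{1/2}$. Rectangles have at most $(n+1)^{2p}$ traces on the sample. With probability tending to one, all rectangles $R$ satisfy

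$$|\langle\bar\varepsilon,\mathbf 1_R\rangle_n|\le C\xi\|\mathbf 1_R\|_n,\qquad P(R)\le2P_n(R)+C\xi^2.\tag{6.4}$$

The first inequality is a Gaussian union bound. The second is the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). Both are uniform in $P$. The difference $v$ of two learner functions is piecewise constant on a bounded number of disjoint rectangles, so $|\langle\bar\varepsilon,v\rangle_n|\le C\xi\|v\|_n$.

Write $f=g_0+\dots+g_{k-1}$, with the terms in the order given in section 4.2, and $k=1$ in Examples 1 and 4. Each $g_j$ lies in the class of the winner. We claim that, with probability tending to one,

$$\Big\langle\sum_{i>j}g_i,\ g-g_j\Big\rangle_n\le\tfrac14\|g-g_j\|_n^2+\xi\|g-g_j\|_n\quad(g\in\mathcal G).\tag{6.5}$$

This is trivial for $j=k-1$. In Example 2, write $g=\theta s$ with $\theta\ge0$. Then

$$\langle s_2,g-2s_1\rangle_n\le2\theta P_n(s\ne s_1)+|\theta-2|\,|\langle s_1,s_2\rangle_n|.$$

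We have $\|g-2s_1\|_n^2\ge(\theta+2)^2P_n(s\ne s_1)\ge8\theta P_n(s\ne s_1)$ and $\|g-2s_1\|_n\ge|\theta-2|$. Also $|\langle s_1,s_2\rangle_n|\le\xi$ with probability tending to one. This gives (6.5).

In Example 3, rescale so that $g_j=\mathbf 1_Z$. The sum $u$ of the later terms vanishes on $Z$ and satisfies $0\le u\le1/b$. For $g=\theta\mathbf 1_R$, the left side of (6.5) is at most $\max\{\theta,0\}P_n(R\setminus Z)/b$. If $\theta\ge1/2$, this is at most $(2/b)\|g-\mathbf 1_Z\|_n^2$. If $\theta<1/2$, it is at most $1/(128q)$, whereas $\|g-\mathbf 1_Z\|_n^2\ge P_n(Z)/4\ge1/(32q)$. So (6.5) holds, even without its last term.

Now let $v_j=\hat g_j-g_j$. Comparing $\hat g_j$ with $g_j$ in the least squares criterion gives

$$\|v_j\|_n^2\le2\Big\langle\sum_{i>j}g_i-\sum_{i<j}v_i+\bar\varepsilon,\ v_j\Big\rangle_n .$$

By (6.5) and induction, $\|v_j\|_n\le C\xi$. Hence $\|\hat F_k-f\|_n\le C\xi$, which proves the bound $\log n/n$ when $P_n\ge P/2$.

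In general, each step at most doubles the largest absolute residual, so $\|\hat F_k\|_\infty\le2^k\max_i|Y_i|\le C(\log n)^{1/2}$ with probability tending to one. Apply the second part of (6.4) to the boundedly many rectangles on which $\hat F_k-f$ is constant. This gives $\|\hat F_k-f\|_2^2\le C\xi^2\log n$. $\square$

### 6.2 The losing learner follows the decoy

In Examples 1–3, let

$$\delta=\|f-h\|_n+\|\bar\varepsilon\|_n,\qquad E_m=\hat F_m-f .$$

On the ladder we take $f$ constant on each of the segments $[0,1)\times\{0\}$ and $[0,1)\times\{1\}$.

**Lemma 2** *For the star, assume that every admissible cell containing the origin contains an anchor. There are $\delta_0,c,C>0$, depending only on $q$, such that if $0<\delta\le\delta_0$, every run of the loser has an index $m_1\le\infty$ with the following properties.*

*(a) $\|E_m\|_2\ge c\delta$ for $m<m_1$.*

*(b) If $m_1<\infty$, then $\|r_{m_1}\|_n\le C\delta$ and $\Lambda_{m_1}\le C$.*

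*(c) If $m_1<\infty$, then $E_{m_1}(0)\ge3/4$ on the star, and $E_{m_1}(t,0)-E_{m_1}(t,1)\ge3/4$ for all $t\in[0,1)$ on the ladder.*

*If $\nu_m\equiv1$, then $m_1\le2$.*

Proof: A rectangle step with a negative coefficient has *type* 2. All other steps have type 1. Let $a_{i,m}$ be the product of $1-\nu_j$ over the steps $j<m$ of type $i$, and define $e_m$ by

$$r_m=a_{1,m}h_1+a_{2,m}h_2+e_m .$$

Then $\|e_0\|_n\le\delta$. Suppose that step $m$ has type $i$. Put $v=\hat g_m-a_{i,m}h_i$ and $u=a_{3-i,m}h_{3-i}$. In Examples 2 and 3, $u=0$. In Example 1, $uh_i=0$ and $u\hat g_m\le0$. Thus $\langle u,v\rangle_n\le0$ in all cases.

Since $a_{i,m}h_i\in\mathcal G$, optimality gives $\|u+e_m-v\|_n\le\|u+e_m\|_n$. Expanding the squares yields $\|e_m-v\|_n\le\|e_m\|_n$. As $e_{m+1}=e_m-\nu_mv$, convexity and induction give

$$\|e_m\|_n\le\delta,\qquad\|\hat g_m-a_{i,m}h_i\|_n\le2\delta\quad\text{for every step }m\text{ of type }i.\tag{6.6}$$

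Let $H=2+5K\|h\|_\infty$, and let $m_1$ be the first $m$ with $\lambda_m\le H\delta$. For a step $m<m_1$ of type $i$, (6.6) and (6.3) give

$$a_{i,m}>5K\delta,\qquad|\hat g_m-a_{i,m}h_i|\le2K\delta\ \text{ at every anchor}.\tag{6.7}$$

If $\nu_m\equiv1$, each type can therefore occur at most once before $m_1$. In general, the first inequality gives $\sum_{m<m_1}\nu_m\le2+2\log(1/\delta)$.

At an anchor where $h_i\ne0$ we have $|h_i|\ge1$ and $h_{3-i}=0$. There $|E_m|=|r_m-\bar\varepsilon|\ge a_{i,m}-2K\delta\ge3K\delta$. This proves (a).

Suppose that $m_1<\infty$. Since $h_1h_2=0$, (6.1) gives $a_{i,m_1}\|h_i\|_n\le(H+1)\delta$ for both $i$. So $\|r_{m_1}\|_n\le C\delta$. Also, the sum of $\nu_ma_{i,m}$ over the steps $m<m_1$ of type $i$ equals $1-a_{i,m_1}$. This is $1-O(\delta)$ when $h_i\ne0$. With (6.6) we obtain $\Lambda_{m_1}\le C$, proving (b).

For (c), let $x$ be the origin of the star or a point $(t,0)$ of the ladder. On the ladder, also let $y=(t,1)$. Consider a step $m<m_1$.

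In Example 1, (6.7) shows that the cell of a type 1 step contains all anchors in $Z_2$ and $Z_3$. Being a rectangle, it contains $x$ and $y$, and its value is $a_{1,m}+O(\delta)$. A type 2 step has all its values in $[-a_{2,m}-2K\delta,0]$.

In Examples 2 and 3, the cell containing $x$ contains an anchor. For the star this is assumed. For the ladder, the values of $h$ on $Z_1,Z_2,Z_3$ differ by at least 1, so (6.7) puts anchors from different zones in different cells. There are only three cells. Hence each contains an anchor, and the two anchors of $Z_3$ share a cell, which contains $y$. Since $h\ge f(Z_0)+1$ at all anchors,

$$\hat g_m(x)\ge a_{1,m}(f(Z_0)+1)-2K\delta,\qquad\hat g_m(y)\le a_{1,m}f(Z_3)+2K\delta .$$

Summing with weights $\nu_m$ gives, in all three examples,

$$E_{m_1}(x)\ge1-C\delta\log(1/\delta),\qquad E_{m_1}(y)\le C\delta\log(1/\delta).$$

This proves (c) for small $\delta_0$. $\square$

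### 6.3 Noise is fitted before the origin

Consider the star, with $a=1$, or Example 4. We shall choose the parameters so that $a^2w=\kappa M/n$ for a small constant $\kappa\le1$, $M\to\infty$, and $n\min_xP\{x\}$ grows at least like a power of $n$. Chernoff's bound and the law of $\bar\varepsilon$ then show that, with probability tending to one,

$$\frac12\le\frac{P_n\{x\}}{P\{x\}}\le2\ \text{ on the support},\qquad\frac{\sigma^2M}{2n}\le\|\bar\varepsilon\|_n^2\le\frac{2\sigma^2M}n,\qquad|\bar\varepsilon(0)|\le a.\tag{6.8}$$

**Lemma 3** *Assume (6.8) and $a^2w=\kappa M/n$. Suppose that a run satisfies, for some $m_1$, $C_1$ and $\Gamma$,*

$$\|r_{m_1}\|_n\le C_1(M/n)^{1/2},\qquad 3a/4\le|E_{m_1}(0)|\le C_1a,$$
$$|\hat g_m(0)|\le C_1\lambda_m,\qquad\|r_m\mathbf 1_{\{x\ne0\}}\|_n\le\Gamma\lambda_m\quad(m\ge m_1),$$

*where $E_m=\hat F_m-f$. If $\kappa$ and $\Gamma(M/n)^{1/2}/a$ are below a positive constant depending only on $C_1$ and $\sigma$, then*

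$$\|E_m\|_2^2\ge\min\{\kappa/4,\sigma^2/16\}\,M/n\quad(m\ge m_1).$$

Proof: Let $m_2\le\infty$ be the first $m\ge m_1$ with $\|r_m\|_n\le\|\bar\varepsilon\|_n/2$. This inequality persists after $m_2$. Since $E_m=\bar\varepsilon-r_m$, we have for $m\ge m_2$

$$\|E_m\|_2^2\ge\tfrac12\|E_m\|_n^2\ge\tfrac18\|\bar\varepsilon\|_n^2\ge\sigma^2M/(16n).$$

For $m_1\le m<m_2$ we show by induction that $|E_m(0)-E_{m_1}(0)|\le a/4$. Suppose this holds up to $m$. For $m_1\le j\le m$ and small $\kappa$,

$$P_n\{0\}\,r_j(0)^2\le2(C_1+2)^2\kappa M/n\le\tfrac34\cdot\sigma^2M/(8n)\le\tfrac34\|r_j\|_n^2 .$$

Hence $\|r_j\|_n\le2\Gamma\lambda_j$ for these $j$. By (6.2),

$$|E_{m+1}(0)-E_{m_1}(0)|\le4C_1^2\Gamma(M/n)^{1/2}\le a/4 .$$

This completes the induction. Thus $\|E_m\|_2^2\ge wa^2/4$ before $m_2$. $\square$

*Proof of Theorem 1:*
Let $\mathsf B$ first be regression trees or rectangles. Use the star and the appropriate one of Examples 1–3, with

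$$M=\lfloor\kappa'n\rho_n(\mathsf B)\rfloor,\qquad w=\kappa M/n.$$

The small constant $\kappa$ is chosen first and $\kappa'$ second. The constants $C$ used to verify Lemma 3 depend on neither. The order of $M$ lies between $n^{1/3}$ and $n^{1/2}$, so we may assume (6.8). Then $\delta^2$ is of order $M/n$.

Every admissible cell containing the origin contains an anchor. If $d\le2p$, this is because a coordinate half-space containing the origin omits at most one of $u_1,\dots,u_d$. If $N\ge n^{1/2}$, the origin has at most $2\kappa M<N$ observations. The cell then contains another support point, and by convexity some $u_i$. So Lemma 2 applies, and $|\hat g_m(0)|\le K\lambda_m$ for all $m$. In particular, $|E_{m_1}(0)|\le C$ if $m_1<\infty$.

We next find $\Gamma$. The class $\mathcal G$ contains the indicator of every anchor, and of every set of consecutive points of $Z_3$ that holds at least $N$ observations. Indeed, such sets are cut out by at most two parallel splits, and the other cells contain anchors. By (6.1), each anchor contributes at most $\lambda_m^2$ to $\|r_m\|_n^2$.

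Let $x$ be an inner point of $Z_3$. The inner points on one side of $x$ have empirical mass at least $(M-1)/(16M)\ge N/n$. Let $S$ be the shortest string of them, starting next to $x$, that holds at least $N$ observations. Then $P_n(S\cup\{x\})\le N/n+1/M$. Applying (6.1) to $S$ and $S\cup\{x\}$ gives

$$P_n\{x\}\,r_m(x)^2\le\frac{4\lambda_m^2(N/n+1/M)}{P_n\{x\}}\le32\lambda_m^2(1+MN/n).$$

We may therefore take $\Gamma^2=CM(1+MN/n)$. By the definition of $\rho_n$,

$$\Gamma^2M/n=C(M^2/n+M^3N/n^2)\le C\kappa'^2 .$$

Lemma 2(a) and Lemma 3 now give $\mathcal E_n(\mathsf B)\ge cM/n$. For a run without shrinkage, Lemma 2(b) gives $\|E_{m_1}\|_2^2\le2\|E_{m_1}\|_n^2\le CM/n$. This is the upper bound.

Now let $\mathsf B$ be $\pm1$-trees. Use Example 4 with

$$w=2\max\{N/n,n^{-2/3}\},\qquad M=\lfloor\kappa'w^{-1/2}\rfloor,\qquad a^2=\kappa M/(nw),\quad a>0.$$

Then $a\le1$, $M\to\infty$, and $M/n$ is of order $\rho_n(\mathsf B)$. On (6.8), the origin and its complement each hold at least $N$ observations.

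The indicator of each support point equals $(1+s)/2$ for a $\pm1$-tree $s$, and the constant 1 is also a $\pm1$-tree. Hence $|P_n\{x\}r_m(x)|\le\lambda_m$, and we may take $\Gamma=2M$. Moreover, $|\hat g_m(0)|=\lambda_m$, $\|r_0\|_n^2\le CM/n$, and

$$\Gamma(M/n)^{1/2}/a=2M(w/\kappa)^{1/2}\le2\kappa'\kappa^{-1/2}.$$

Lemma 3 with $m_1=0$ gives the lower bound, and $\hat F_0=0$ gives the upper bound. In all cases, Lemma 1 gives the assertion about $\mathsf A$. $\square$

### 6.4 Fixed distributions

Consider the ladder, with regression trees or rectangles. Let

$$T_k=\{z_j:j>k\},\qquad\tau_k=P(T_k),\qquad\omega_k=\|\mathbf 1_{T_k}\|_n+\|\bar\varepsilon\mathbf 1_{T_k}\|_n .$$

An admissible cell without an anchor contains some $z_j$. Both horizontal half-lines from $z_j$ meet anchors, so both constraints of the cell concern $x_1$. It is therefore a vertical strip inside $\{-1<x_1<1\}$. By (6.3),

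$$|\hat g_m(1,0)|,\ |\hat g_m(1,1)|\le K\lambda_m,\qquad|\hat g_m(t,0)-\hat g_m(t,1)|\le2K\lambda_m\quad(0\le t<1).\tag{6.9}$$

The next lemma shows that narrow strips cannot inflate the residual on the tail of the ladder.

**Lemma 4** *Let $k\ge1$. Suppose that $N=1$, or that each of $z_1,\dots,z_k$ is observed at least $N$ times. Then, for an absolute constant $C$ and all $m$,*

$$\|r_m\mathbf 1_{T_k^c}\|_n\le(k+4)^{1/2}\lambda_m,\qquad\|r_m\mathbf 1_{T_k}\|_n\le C(1+\Lambda_m)\,\omega_k .$$

Proof: The indicator of each anchor, and of each observed point among $z_1,\dots,z_k$, belongs to $\mathcal G$. So (6.1) gives the first bound.

For the second, move every split point of $\hat g_m$ on the first coordinate that lies in $(t_k,1)$ to $t_k$. Keep the cell values, and call the result $g'$. Cells containing an anchor keep it. A strip without an anchor is unchanged, becomes empty, or still contains $z_k$. So every new cell is admissible or contains no observation. After the latter cells are discarded, $g'$ agrees on the sample with a member of $\mathcal G$.

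On the support, $g'$ and $\hat g_m$ differ only on $T_k$. There $g'$ takes the values $\hat g_m(1,0)$ and $\hat g_m(1,1)$. Optimality and (6.9) give

$$\|(r_m-\hat g_m)\mathbf 1_{T_k}\|_n\le\|(r_m-g')\mathbf 1_{T_k}\|_n\le\|r_m\mathbf 1_{T_k}\|_n+K\lambda_m\omega_k .$$

By convexity, step $m$ increases $\|r_m\mathbf 1_{T_k}\|_n$ by at most $K\nu_m\lambda_m\omega_k$. Finally, $\|r_0\mathbf 1_{T_k}\|_n\le C\omega_k$. $\square$

*Proof of Theorem 2:*
Use the ladder and the appropriate one of Examples 1–3. Lemma 1 gives the assertion about $\mathsf A$.

*Choice of the masses.* We choose indices $0=k_0<k_1<\cdots$, put $\Gamma_j=(k_j+4)^{1/2}$, and arrange that

$$\eta=\sum_{j\ge0}\Gamma_{j+1}\tau_{k_j}^{1/2}\tag{6.10}$$

is below a sufficiently small absolute constant.

For (i), fix $1<\gamma<2\alpha$. Take $k_j=2^j$ for $j\ge1$ and $w_k=\kappa k^{-1-\gamma}$. Then $\eta=O(\kappa^{1/2})$ as $\kappa\to0$.

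For (ii), fix $(1+\beta)/2<\alpha'<\min\{\alpha,1\}$ and $1/2<\zeta<\alpha'$. Note that $\alpha'>1-\beta$. Divide $z_1,z_2,\dots$ into consecutive levels. Level $\ell$ consists of one *leading point* of mass $2n_\ell^{\beta-1}$, followed by a *block* of $\lceil n_\ell^\zeta\rceil$ points of equal mass and total mass $n_\ell^{-\alpha'}$. Let $k_{2\ell-1}$ be the index of the leading point, and $k_{2\ell}$ that of the last point of the block. Choose $n_\ell$ increasing so quickly that:

- the levels before $\ell$ have at most $\log n_\ell$ points in total, each of mass at least $2n_\ell^{\beta-1}$;
- the levels after $\ell$ have total mass at most $n_\ell^{-2}$.

The terms $j=2\ell-2$ and $j=2\ell-1$ of (6.10) are then at most $C(n_\ell^{\beta-1}\log n_\ell)^{1/2}$ and $Cn_\ell^{(\zeta-\alpha')/2}$. So $\eta$ can be made as small as required. Neither construction involves $\sigma$.

*The last observed points.* We need an index $J\ge1$ such that Lemma 4 applies to $k_1,\dots,k_J$, and a number $\Gamma_*$ such that

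$$\|r_m\|_n\le\Gamma_*\lambda_m\ \text{ for all }m,\qquad\Gamma_*\omega_{k_J}=o_P(1).\tag{6.11}$$

In (i), take any $J$ for which $T_{k_J}$ contains no observation, and $\Gamma_*=\Gamma_J$.

In (ii), let $n=n_\ell$ and $J=2\ell-1$. With probability tending to one:

- each of $z_1,\dots,z_{k_J}$ is observed at least $n^\beta$ times;
- level $\ell$ has at most $6n^\beta$ observations, of which at most $2n^{1-\alpha'}$ are in its block;
- no later level is observed.

The indicator of an observed block point $x$ is the difference of the indicators of two admissible strips starting at the leading point. Both belong to $\mathcal G$. By (6.1) and $P_n\{x\}\ge1/n$, we get $P_n\{x\}r_m(x)^2\le24n^\beta\lambda_m^2$. Together with Lemma 4, this allows $\Gamma_*^2=Cn^{1+\beta-\alpha'}$.

There are no more distinct observed points than observations, so for every $k$

$$\mathbb E\,\omega_k\le(1+\sigma)\tau_k^{1/2}.\tag{6.12}$$

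Hence $\Gamma_*\omega_{k_J}=O_P(n^{(1+\beta)/2-\alpha'})$, and (6.11) holds.

*The remaining path is short.* Put

$$S_n=\Gamma_1\delta+\sum_{j\ge1}\Gamma_{j+1}\omega_{k_j}+\Gamma_*\omega_{k_J}.$$

Since $P$ is fixed and discrete, the expected number of distinct observed points is $o(n)$. Thus $\|\bar\varepsilon\|_n\to0$ in probability. It follows that $\omega_k\to\tau_k^{1/2}$ for each $k$, and $\delta\to\|f-h\|_2\in(0,C\tau_0^{1/2}]$. By (6.10) and (6.12), the tails of the series in $S_n$ are small in expectation, uniformly in $n$. Therefore $S_n\le C\eta$ and $0<\delta\le\delta_0$ with probability tending to one, where $C$ does not depend on $\sigma$.

On this event, fix any run. Lemma 2(a) settles all $m<m_1$, so suppose that $m_1<\infty$. Consider the steps $m\ge m_1$ with $\Lambda_m\le\Lambda_{m_1}+1$. By Lemmas 2(b) and 4, there is an absolute constant $C_2$ such that these steps satisfy

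$$\|r_m\|_n\le\Gamma_j\lambda_m+C_2\omega_{k_j}\quad(1\le j\le J).$$

Assign such a step to the least $j\le J$ with $\|r_m\|_n\ge2C_2\omega_{k_j}$. Then $\|r_m\|_n\le2\Gamma_j\lambda_m$. Also, $\|r_m\|_n\le C\delta$ if $j=1$, and $\|r_m\|_n\le2C_2\omega_{k_{j-1}}$ if $j>1$. If there is no such $j$, use (6.11) and $\|r_m\|_n\le2C_2\omega_{k_J}$.

Apply (6.2) to each group. The sum of $\nu_m\lambda_m$ over all these steps is at most $CS_n\le C\eta$. We take $\eta$ so small that this is at most $1/(8K)<1$. Then $\Lambda_m$ can never exceed $\Lambda_{m_1}+1$, and so

$$\Lambda_m-\Lambda_{m_1}\le1/(8K)\quad\text{for all }m\ge m_1 .$$

With (6.9) and Lemma 2(c), we obtain

$$E_m(t,0)-E_m(t,1)\ge1/2\quad(0\le t<1,\ m\ge m_1).\tag{6.13}$$

*The error.* An admissible cell contains an observation, so $\|\hat g_j\|_\infty\le n^{1/2}\lambda_j$. Each $\hat g_j$ has at most two jumps along a horizontal line. Hence $t\mapsto E_m(t,1)$ has total variation at most $4n^{1/2}\Lambda_m\le Cn^{1/2}$ on $[0,1)$. By (6.13), all but at most $Cn^{1/2}$ odd indices $k$ satisfy $E_m(z_k)-E_m(z_{k+1})\ge1/4$. Each such pair contributes at least $\min\{w_k,w_{k+1}\}/32$ to $\|E_m\|_2^2$.

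In (i), at least $n^{1/2}$ such pairs occur among the first $C'n^{1/2}$ points. Thus

$$\|E_m\|_2^2\ge c\,n^{1/2}n^{-(1+\gamma)/2}=c\,n^{-\gamma/2}.$$

In (ii), block $\ell$ has $\lceil n^\zeta\rceil$ points with $\zeta>1/2$. For large $n$, at least half of its pairs contribute, and $\|E_m\|_2^2\ge c\,n^{-\alpha'}$. Both bounds exceed $n^{-\alpha}$ for large $n$, uniformly over runs and over $m\ge m_1$. $\square$
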